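# Minimax limits for learning transition kernels of high-dimensional diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning can recover the transition kernel of a diffusion from a single trajectory. Liu, Ravikumar and Risteski (2021) proved guarantees of this kind for Langevin diffusions with strongly convex potentials on $\mathbb R^d$, and asked whether another objective could scale better with $d$.

We determine how well any objective can do. For a trajectory of length $T=d^k\le\exp(d^{0.9})$, the minimax total variation error for the lag-$\eta$ kernel is
$$\min\big\{1,\ \sqrt{\eta d/k},\ \sqrt d/k\big\},$$
up to constants when $\eta k\le 1$, and up to a factor $O(\log^{3/2}(2+\eta k))$ in general. Constant accuracy therefore costs $T=d^{\Theta(\eta d)}$ for $1/d\le\eta\le d^{-1/2}$. At longer lags the cost saturates at $\exp(\widetilde\Theta(\sqrt d))$. The lower bound holds for potentials whose Hessian is within any fixed distance of the identity. The upper bound is attained by a contrastive estimator and covers non-reversible diffusions.

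## 1 Introduction

A common way to learn from an unlabeled time series is to train a classifier that separates consecutive observations from artificial pairs. For a diffusion, the optimal classifier encodes the transition kernel. This is especially useful at "mid-range" lags, where the Euler approximation is inaccurate and the likelihood has no closed form.

Liu et al. (2021) gave a finite-sample analysis of this method. Their trajectory length depends on an unspecified complexity $K_\eta(\mathcal H)$ of the classifier class. Their conversion from classification error to kernel error either assumes a contrast distribution close to the truth or loses factors exponential in $d$. It is therefore unclear how much data their model requires, and how much of that cost is due to the method.

We answer this by bounding the minimax error over the whole model. There are three regimes. For $\eta\ll1/d$, no data are needed. Between $1/d$ and $d^{-1/2}$, the required length is $d^{\Theta(\eta d)}$. Beyond $d^{-1/2}$, its exponent stops growing, up to logarithms. The Euler approximation also breaks down at $d^{-1/2}$. So throughout the mid-range, the dependence on dimension can be reduced to $\exp(\widetilde O(\sqrt d))$, and no loss, contrast distribution or architecture can do substantially better.

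The lower bound rests on reversibility. We hide a random landscape in the potential. The true stationary process moves up this landscape as often as down, whereas every kernel that has not learned the landscape tends to move up. The upper bound rests on averaging: rapidly oscillating errors in the drift cancel along a trajectory.

## 2 Related Work

The works closest to ours are Liu et al. (2021), whose model we use, and Bizeul and Klartag (2025). The latter show that regression of a Lipschitz function from $N$ samples has squared risk of order $\log d/\log N$ in a subexponential range of $N$. This holds for Gaussian designs, and for log-concave designs with the Gaussian rate of polynomial approximation. We borrow their principle that $d^k$ samples reveal about $k$ polynomial degrees. Our problem differs in three ways.

First, a lower bound for the drift does not give one for the kernel, since drifts far apart in $L^2$ can have close kernels (Lemma 3). Second, our hard instances must be gradients with Hessians bounded everywhere. Third, our design is the unknown stationary law. It changes with the drift and, without reversibility, need not be log-concave.

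For independent samples, a recent preprint (arXiv:2612.27425) separates learning a distribution from learning its score, with a score lower bound built from a random field. The two branches of our rate are analogous to those two static problems. Our contribution is the rate for the kernel at each lag. The exponent $\sqrt d$ also appears in learning convex sets under Gaussian measure (Klivans et al., 2008).

Nonparametric rates for diffusions in fixed dimension are well developed (Gobet et al., 2004; Nickl and Ray, 2020). Xu (2026) gives contrastive rates for Hölder transition densities. These results do not determine the joint dependence on dimension and lag. Liu et al. (2022) and Lee et al. (2023) exhibit exponential difficulties for noise-contrastive estimation with a poor noise distribution, whereas our lower bound applies to all estimators.

Finally, we use several known ideas: planting (Achlioptas and Coja-Oghlan, 2008), the regularization of Lasry and Lions (1986), the transformation of Zvonkin (1974), coupling by change of measure (Arnaudon et al., 2006), spectral comparison through Lipschitz maps (Milman, 2018), and minimum distance selection (Yatracos, 1985).

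## 3 Main Results

We first describe the model and the contrastive task, then give some intuition for the rate, and then state the theorems.

### 3.1 Setup

The data are a stationary trajectory $(X_t)_{0\le t\le T}$ of
$$dX_t=-b(X_t)\,dt+\sqrt2\,dW_t .$$
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$. The upper bound uses a broad class of drifts and the lower bound a narrow one.

**Assumption 1 (Contractive drift).** For $0<\rho\le1\le L$, the class $\mathcal B(\rho,L)$ consists of smooth $L$-Lipschitz fields $b$ with $b(0)=0$ and $\langle b(x)-b(y),x-y\rangle\ge\rho|x-y|^2$.

**Assumption 2 (Nearly quadratic potential).** For $0<\alpha\le1/2$, the class $\mathcal F(\alpha)$ consists of the fields $b=\nabla f$ with $f$ smooth, $\nabla f(0)=0$, $\nabla^3f$ bounded, and $\|\nabla^2f-I\|_{\rm op}\le\alpha$ everywhere. The subclass $\mathcal F_3(\alpha)$ also requires $\|\nabla^3f\|_{\rm op}\le\alpha$.

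We have $\mathcal F_3(\alpha)\subset\mathcal F(\alpha)\subset\mathcal B(1/2,3/2)$. Members of $\mathcal F(\alpha)$ satisfy Assumptions 1–3 of Liu et al. (2021). On $\mathcal F_3(\alpha)$, all the constants in those assumptions are independent of $d$.

Each $b\in\mathcal B(\rho,L)$ has a unique stationary law $\pi_b$, with $\mathbb E_{\pi_b}|x|^2\le d/\rho$. Let $p_b^\eta$ be its lag-$\eta$ kernel. The error of a Markov kernel $q$ is
$$R(b,q)=\mathbb E_{x\sim\pi_b}\,\mathrm{TV}\big(p_b^\eta(x,\cdot),q(x,\cdot)\big).$$

#### 3.1.1 Contrastive learning task

Our estimator uses a finite set $\mathcal G$ of candidate drifts, fixed in advance. It extracts $N=\lfloor T/(d+2)\rfloor$ *positive* pairs
$$(x_i,y_i)=(X_{t_i},X_{t_i+\eta}),\qquad t_i=i\eta(\lceil d/\eta\rceil+1),\quad 0\le i<N.$$
For each $g\in\mathcal G$, it draws *negative* pairs $(x_i,y_i^g)$ with $y_i^g\sim p_g^\eta(x_i,\cdot)$. The classifiers are the sets $A=\{(x,y):p_{g'}^\eta(x,y)>p_{g''}^\eta(x,y)\}$ for $g',g''\in\mathcal G$. The output is the kernel $p^\eta_{\hat g}$ whose negatives are hardest to detect:
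$$\hat g\in\arg\min_{g\in\mathcal G}\ \max_A\Big|\frac1N\sum_i\big(1_A(x_i,y_i)-1_A(x_i,y_i^g)\big)\Big|.\tag{1}$$

### 3.2 Bounding the Kernel Error by the Drift Error

We start from a standard form of Girsanov's theorem.

**Lemma 1.** Let $g$ be Lipschitz. Suppose $dZ_t=(-g(Z_t)+u_t)dt+\sqrt2\,dW_t$ with $Z_0=x$ and $u$ adapted. Then
$$\mathrm{KL}\big(\mathrm{law}(Z_t)\,\|\,p_g^t(x,\cdot)\big)\le\tfrac14\,\mathbb E\int_0^t|u_r|^2dr.$$
In particular, $R(b,p_g^\eta)\le\sqrt{\eta/8}\,\|b-g\|_{L^2(\pi_b)}$.

*Proof.* The law of $W+2^{-1/2}\int_0^\cdot u$ has relative entropy at most $\frac14\mathbb E\int|u|^2$ with respect to Wiener measure (Lehec, 2013). Apply the solution map of the equation with drift $-g$. For the last claim, take $Z=X$ and use Pinsker's and Jensen's inequalities. ∎

Thus any fixed $g\in\mathcal B(\rho,L)$ has error $O(\sqrt{\eta d})$ without using data. Freezing the drift at $b(x)$ shows that the Euler kernel with the true drift has error $O(\eta\sqrt d)$. For the Ornstein–Uhlenbeck process this error has order $\min\{1,\eta\sqrt d\}$, so the mid-range starts at $\eta\asymp d^{-1/2}$.

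Here is the heuristic behind our rate. A trajectory of length $d^k$ leaves undetermined a part of the drift with squared norm $d/k$. That part decorrelates in time $1/k$. Its squared effect on the kernel should therefore be $(d/k)\min\{\eta,1/k\}$.

### 3.3 Statement of main results

Throughout, $d^{-2}\le\eta\le1$ and $d\le T\le\exp(d^{0.9})$. Put
$$k=\frac{\log T}{\log d},\qquad \psi=\min\Big\{\sqrt{\frac{\eta d}{k}},\ \frac{\sqrt d}{k}\Big\}.$$
In this range $\psi\ge1/d$.

**Lower bound for all estimators.**

**Theorem 1.** There is a universal $c>0$ such that the following holds for $d\ge d_0(\alpha)$. Every estimator $\hat q$, possibly randomized and with access to the entire continuous trajectory, satisfies
$$\sup_{b\in\mathcal F(\alpha)}\mathbb E R(b,\hat q)\ge c\min\{1,\alpha\psi\},\qquad
\sup_{b\in\mathcal F_3(\alpha)}\mathbb E R(b,\hat q)\ge c\min\Big\{1,\frac{\alpha\psi}{\sqrt{\log 2k}}\Big\}.$$

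**Upper bound from the contrastive task.**

**Theorem 2.** There are $C,d_0$ depending only on $\rho,L$ such that, for $d\ge d_0$ and a suitable $\mathcal G$, the estimator (1) satisfies
$$\sup_{b\in\mathcal B(\rho,L)}\mathbb E R(b,p_{\hat g}^\eta)\le C\,\psi\,\log^{3/2}(2+\eta k).$$

**Sample complexity.** The bound in Theorem 2 is always $O(\sqrt{\eta d/k})$, and $\psi=1$ at $k=\min\{\eta d,\sqrt d\}$. This gives the following.

**Corollary 3.** Fix $0<\varepsilon<c\alpha$ and any class between $\mathcal F(\alpha)$ and $\mathcal B(\rho,L)$. For large $d$ and $1/d\le\eta\le1$, the trajectory length $T^*$ needed for worst-case expected error $\varepsilon$ satisfies
$$d^{\min\{\eta d,\ \sqrt d\}}\ \le\ T^*\ \le\ d^{\,C\min\{\eta d,\ \sqrt d\log^{3/2}d\}},\qquad C=C(\varepsilon,\rho,L).$$

We add two remarks. First, polynomial length suffices if and only if $\eta=O(1/d)$, and this remains true on $\mathcal F_3(\alpha)$. At longer lags, an analysis in the style of Liu et al. (2021) that covers their whole model cannot have both a polynomial $K_\eta(\mathcal H)$ and a polynomial conversion from excess risk to $R$.

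Second, by Pinsker's inequality, Theorem 1 also gives a lower bound for the averaged KL divergence in their Theorem 2. We make no claim about the density-weighted distance in their Theorem 3.

## 4 Machinery for Comparing Transition Kernels

In this section $\mathcal B=\mathcal B(\rho,L)$, constants depend only on $\rho,L$, and $d$ is large. The process $X$ is stationary with drift $-b$.

### 4.1 Averaging along the trajectory

We first strengthen Lemma 1 so that only time integrals of the drift error matter.

**Lemma 2.** Let $b,g\in\mathcal B$ and $\beta=b-g$. Suppose $\|\int_0^t\beta(X_r)dr\|_2\le\omega(t)$ for $t\le\eta$, with $\omega$ nondecreasing. Then
$$R(b,p_g^\eta)^2\le C\Big(\frac{\omega(\eta)^2}{\eta}+\int_0^\eta\frac{\omega(t)^2}{t^2}dt\Big).$$

*Proof.* For $t<\eta$, define
$$G_t=\int_0^t\frac{\beta(X_r)}{\eta-r}dr,\qquad Z_t=X_t+(\eta-t)G_t .$$
Along each path, $G_t$ grows at most logarithmically as $t\uparrow\eta$. So $Z_0=X_0$ and $Z_\eta=X_\eta$. Moreover,
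$$dZ_t=(-g(X_t)-G_t)\,dt+\sqrt2\,dW_t.$$
Apply Lemma 1 conditionally on $X_0$, with $u_t=g(Z_t)-g(X_t)-G_t$. Since $|u_t|\le(1+L)|G_t|$, we obtain $R(b,p_g^\eta)^2\le C\int_0^\eta\|G_t\|_2^2dt$.

Now substitute $(\eta-r)^{-1}=\eta^{-1}+\int_0^r(\eta-z)^{-2}dz$ in $G_t$. Fubini's theorem and stationarity give
$$\|G_t\|_2\le\frac{\omega(t)}\eta+\int_0^t\frac{\omega(t-z)}{(\eta-z)^2}dz\le\frac{\omega(\eta)}\eta+\int_{\eta-t}^\eta\frac{\omega(y)}{y^2}dy .$$
Conclude with Hardy's inequality $\int_0^\eta(\int_z^\eta F(y)\,dy/y)^2dz\le4\int_0^\eta F^2$, applied to $F(y)=\omega(y)/y$. ∎

For a Lipschitz field $u$, write $u_s(x)=\mathbb E\,u(x+\sqrt{2s}\,\xi)$ with $\xi\sim\mathcal N(0,I)$. Smoothing preserves Lipschitz constants and strong monotonicity. The field $v=\int_0^su_\tau d\tau$ is $C^2$, because $\nabla^2u_\tau$ is continuous and bounded by a multiple of $\tau^{-1/2}$. It satisfies $\Delta v=u_s-u$ and $\|\nabla v\|_{\rm op}\le s\,\mathrm{Lip}(u)$. Itô's formula gives
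$$dv(X_t)=\big(u_s-u-(\nabla v)b\big)(X_t)\,dt+\sqrt2\,\nabla v(X_t)\,dW_t.\tag{2}$$

**Lemma 3.** For $b,g\in\mathcal B$ and $0<s\le1$,
$$R(b,p_g^\eta)^2\le C\Big(s^2d\log(1+\eta/s)+\eta\,\|b_s-g_s\|^2_{L^2(\pi_b)}\Big).$$

*Proof.* Use (2) with $u=\beta=b-g$. For $t\le1$,
$$\Big\|\int_0^t(\beta-\beta_s)(X_r)dr\Big\|_2\le2Ls\Big(\|X_t-X_0\|_2+t\|b\|_{L^2(\pi_b)}+\sqrt{2dt}\Big)\le Cs\sqrt{dt}.$$
Also $|\beta-\beta_s|\le2L\sqrt{2sd}$ pointwise. So Lemma 2 applies with
$$\omega(t)=C\sqrt d\,\min\{t\sqrt s,\ s\sqrt t\}+t\|\beta_s\|_{L^2(\pi_b)}.$$
Integrate, using $\min\{s,s^2/t\}\le2s^2/(s+t)$. ∎

### 4.2 Covering the kernels

For an integer $K$ with $K_0(\rho)\le K\le d$, set
$$m=\lceil\log_2(2+\eta K)\rceil,\qquad s=\frac{4m}{\rho K},\qquad r=\frac{\sqrt{d/K}}{2+\eta K}.$$
We choose $K_0$ large enough that $m\le K$ and $1/K\le s\le1$.

Call a law $\mu$ on $\mathbb R^d$ *admissible* if $\mathbb E_\mu|x|^2\le d^2$ and $\mu$ is the image of a standard Gaussian of dimension at most $d^4$ under a $\sqrt{2/\rho}$-Lipschitz map.

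**Lemma 4.** For each admissible $\mu$ there is $\mathcal N(\mu)\subset\mathcal B$, with $\log|\mathcal N(\mu)|\le d^{CK}$, such that every $b\in\mathcal B$ has some $g\in\mathcal N(\mu)$ with $\|b_s-g_s\|_{L^2(\mu)}\le Cr$.

The proof is a Hermite expansion and is given in Appendix A.1. Lemma 3 needs closeness under $\pi_b$, which varies with $b$. We handle this by approximating $\pi_b$ one Euler step at a time.

**Lemma 5.** There is $\mathcal G\subset\mathcal B$ with $\log|\mathcal G|\le d^{CK}$ such that, for every $b\in\mathcal B$,
$$\min_{g\in\mathcal G}R(b,p_g^\eta)^2\le C\frac d{K^2}\min\{1,\eta K\}\log^3(2+\eta K).$$

*Proof.* Let $h=d^{-2}$ and $J=d^3$. For a sequence $g^0,\dots,g^J\in\mathcal B$, define $Y_0=0$ and
$$dY_t=-g^j_s(Y_{jh})\,dt+\sqrt2\,dW_t,\qquad jh\le t<(j+1)h.$$
The law $\mu_j$ of $Y_{jh}$ depends only on $g^0,\dots,g^{j-1}$.

Each $\mu_j$ is admissible. Indeed, $y\mapsto y-hg_s^j(y)$ is $\sqrt{1-\rho h}$-Lipschitz. Hence $Y_{jh}$ is a function of $jd\le d^4$ standard Gaussians, with squared Lipschitz constant at most $2h\sum_{i\ge0}(1-\rho h)^i=2/\rho$. Since $|g^j_s(0)|\le L\sqrt{2d}$, we also have
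$$\|Y_{(j+1)h}\|_2^2\le(1-\rho h/2)\|Y_{jh}\|_2^2+Chd,$$
and so $\|Y_{jh}\|_2^2\le Cd$.

Let $\mathcal G$ consist of the last entries of all sequences with $g^j\in\mathcal N(\mu_j)$ for every $j$. Then $\log|\mathcal G|\le(J+1)d^{CK}$.

Given $b$, choose each $g^j$ in turn to approximate $b$ as in Lemma 4. Then $dY_t=(-b_s(Y_t)+e_t)dt+\sqrt2\,dW_t$, where
$$\|e_t\|_2\le C(r+\sqrt{hd})\le C(r+s\sqrt d).$$
Drive $X$ with the same Brownian motion. Put $v=\int_0^sb_\tau d\tau$ and $D_t=X_t-v(X_t)-Y_t$. By (2),
$$dD_t=\big(b_s(Y_t)-b_s(X_t)+\nabla v(X_t)b(X_t)-e_t\big)dt-\sqrt2\,\nabla v(X_t)\,dW_t.$$
Each of $v$, $\nabla v$ and $(\nabla v)b$ has $L^2(\pi_b)$ norm at most $Cs\sqrt d$. Replace $b_s(X_t)$ by $b_s(Y_t+D_t)$, at a cost of at most $L|v(X_t)|$. Strong monotonicity then gives
$$\frac{d}{dt}\|D_t\|_2^2\le-\rho\|D_t\|_2^2+C(r^2+s^2d).$$
Since $\|D_0\|_2^2\le Cd$ and $Jh=d$, we get $W_2(\pi_b,\mu_J)\le C(r+s\sqrt d)$.

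The field $b_s-g_s^J$ is $2L$-Lipschitz, so its $L^2(\pi_b)$ norm is also at most $C(r+s\sqrt d)$. Lemma 3 yields
$$R(b,p^\eta_{g^J})^2\le C\big(s^2d\log(1+\eta K)+\eta r^2+\eta s^2d\big)\le C\frac{d\,m^2}{K^2}\log(1+\eta K),$$
which implies the claim. ∎

## 5 Proofs of Main Results

### 5.1 Proof of Theorem 1

We construct a prior under which every fixed kernel has large average error. We then show that conditioning on the trajectory barely changes this average. Constants in this subsection are universal, and $d\ge d_0(\alpha)$.

**The hard potentials.** Let $n$ be the least even integer with $n\ge400k$. Put $\ell=\sqrt{d/n}\ge1$ and $\bar x=x/|x|$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that is supported in $[1/2,2]$ and equals $1$ on $[2/3,3/2]$. For $\theta\in(\mathbb R^d)^{\otimes n}$, define
$$\varphi(x)=\zeta(|x|/\sqrt d)\,\bar x^{\otimes n},\qquad H_\theta(x)=\langle\theta,\varphi(x)\rangle.$$
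Let $\gamma$ and $\gamma_d$ be the standard Gaussian laws of $\theta$ and $x$. Under $\gamma$, the function $H_\theta$ is a spherical $n$-spin Hamiltonian with a radial cutoff. For $M\ge1$, its set of peaks and their neighborhood are
$$B_\theta=\Big\{x:\max_{0\le j\le3}\ell^j\|\nabla^jH_\theta(x)\|_{\rm op}\ge M\sqrt d\Big\},\qquad U_\theta=\{x:\mathrm{dist}(x,B_\theta)\le\ell\}.$$
The next two lemmas, proved in Appendices A.2 and A.3, show that peaks are rare and can be removed.

**Lemma 6.** There is a universal $M_0$ such that $\gamma\{\theta:x\in U_\theta\}\le e^{-cM^2d}$ for all $x$ and all $M\ge M_0$.

**Lemma 7.** For every closed set $B=-B$ there is a smooth even $\chi:\mathbb R^d\to[0,1]$ with $|\nabla\chi|\le C/\ell$ and $\|\nabla^2\chi\|_{\rm op}\le C/\ell^2$. It vanishes near $B$ and equals $1$ wherever $\mathrm{dist}(x,B)\ge\ell$.

Let $\chi_\theta$ be this cutoff for $B_\theta$. Define
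$$w_\theta=a\chi_\theta H_\theta,\qquad f_\theta(x)=\frac{|x|^2}2+w_\theta(x),\qquad a=\frac{\alpha\sqrt d}{C_0Mn}.$$
For a large enough universal $C_0\ge1$, the product rule gives $\|\nabla^jw_\theta\|_{\rm op}\le\alpha\ell^{2-j}$ for $j\le2$. In particular,
$$|w_\theta|\le d/800,\qquad|\nabla w_\theta|\le\sqrt d/40,\qquad\|\nabla^2w_\theta\|_{\rm op}\le\alpha.\tag{3}$$
As $w_\theta$ is smooth, even and compactly supported, $\nabla f_\theta\in\mathcal F(\alpha)$. We write $\pi_\theta$, $p_\theta^\eta$ and $R(\theta,q)$ for the associated objects.

We choose $M$ and a set $\Theta$ of parameters so that
$$\gamma(\Theta^c)\le e^{-5d},\qquad\gamma_d(U_\theta)\le e^{-5d}\ \text{ for all }\theta\in\Theta.\tag{4}$$

- For $\mathcal F(\alpha)$, take a constant $M\ge M_0$ with $cM^2\ge10$, and let $\Theta=\{\theta:\gamma_d(U_\theta)\le e^{-5d}\}$. Then (4) follows from Lemma 6 and Markov's inequality.
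- For $\mathcal F_3(\alpha)$, take $M=C\sqrt{\log n}$ and $\Theta=\{\theta:B_\theta=\emptyset\}$. The support of $\varphi$ is covered by $(5\sqrt n)^d$ balls of radius $\ell$, so (4) follows by a union bound. On $\Theta$ we have $\chi_\theta\equiv1$, and hence $\|\nabla^3f_\theta\|_{\rm op}\le\alpha/\ell\le\alpha$.

The prior is
$$\nu(d\theta)\propto1_\Theta(\theta)\Big(\int e^{-w_\theta}d\gamma_d\Big)\gamma(d\theta).$$
By (3) and (4), $d\pi_\theta/d\gamma_d\le e^{d/400}$ and $d\nu/d\gamma\le e^d$.

**Lemma 8 (Every fixed kernel fails).** For every Markov kernel $q$,
$$\mathbb E_{\theta\sim\nu}R(\theta,q)\ge c\min\big\{1,\ a\sqrt{\min\{1,\eta n\}}\big\}-e^{-d}.$$

*Proof.* Draw $\theta\sim\nu$ and $X\sim\pi_\theta$. Let $P$ be the law of $(\theta,X,Y)$ when $Y\sim p_\theta^\eta(X,\cdot)$, and $Q'$ its law when $Y\sim q(X,\cdot)$. The left side equals $\mathrm{TV}(P,Q')$.

*Step 1: planting.* Relative to $\gamma\otimes\gamma_d$, the density of $(\theta,X)$ is proportional to $1_\Theta e^{-w_\theta(x)}$. Define $Q$ in the same way as $Q'$, with this function replaced by $e^{-aH_\theta(x)}$.

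By (4), the two functions agree outside a set of measure $2e^{-5d}$. Both lie between $0$ and $1+e^{-aH_\theta(x)}$, whose $L^2$ norm is at most $1+e^{a^2}\le1+e^d$. Their $L^1$ distance is therefore at most $e^{-d}$. The second function has integral at least $1$, so $\mathrm{TV}(Q,Q')\le e^{-d}$.

Completing the square shows that under $Q$,
$$\theta\mid(X,Y)\ \sim\ \mathcal N(-a\varphi(X),I).\tag{5}$$

*Step 2: the true process moves.* Let $S=\{x:2/3\le|x|/\sqrt d\le3/2\}$ and $\kappa=\langle\bar X,\bar Y\rangle$. Consider the event
$$\mathcal E=\{X\in S,\ Y\in S,\ \kappa^2\le1-\eta/9\},$$
which is symmetric in $X$ and $Y$. Gaussian concentration gives $\pi_\theta(S^c)\le e^{d/400}\cdot2e^{-d/20}$. Under $P$,
$$Y=e^{-\eta}X+\sqrt{1-e^{-2\eta}}\,\xi-\int_0^\eta e^{-(\eta-t)}\nabla w_\theta(X_t)\,dt,$$
where $\xi$ is a standard Gaussian independent of $X$. The integral has norm at most $\eta\sqrt d/40$, and $1-e^{-2\eta}\ge0.86\eta$. So with probability $1-o(1)$, the component of $Y$ orthogonal to $X$ has norm at least $\sqrt{\eta d}/2$. Hence $P(\mathcal E)\ge1/2$.

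*Step 3: a test of reversibility.* Let
$$\tau=1_{\mathcal E}\cdot\mathrm{sign}\big(H_\theta(Y)-H_\theta(X)\big).$$
Under $P$, the pair $(X,Y)$ is exchangeable given $\theta$, because Langevin diffusions are reversible. Thus $\mathbb E_P\tau=0$.

Under $Q$, condition on $(X,Y)\in\mathcal E$. Then $\varphi(X)$ and $\varphi(Y)$ are unit vectors with inner product $\kappa^n$. By (5),
$$H_\theta(Y)-H_\theta(X)\sim\mathcal N\big(a(1-\kappa^n),\ 2(1-\kappa^n)\big).$$
On $\mathcal E$ we have $1-\kappa^n\ge1-e^{-\eta n/18}$. So the conditional mean of $\tau$ is at least
$$\sigma:=c\min\big\{1,a\sqrt{\min\{1,\eta n\}}\big\}\le1.$$
Therefore
$$2\,\mathrm{TV}(P,Q)\ge\mathbb E_Q\tau\ge\sigma Q(\mathcal E)\ge\sigma\big(\tfrac12-\mathrm{TV}(P,Q)\big),$$
which gives $\mathrm{TV}(P,Q)\ge\sigma/6$. ∎

**Lemma 9 (The error is insensitive to $\theta$).** For all $\theta,\theta'\in\Theta$ and every $q$,
$$|R(\theta,q)-R(\theta',q)|\le d^{\,2-n/40}\,|\theta-\theta'|+e^{-d}.$$

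*Proof.* Let $\delta=\|\nabla w_\theta-\nabla w_{\theta'}\|_{L^2(\pi_\theta)}$. Since $f_{\theta'}$ is $\frac12$-strongly convex, the log-Sobolev inequality gives $\mathrm{KL}(\pi_\theta\|\pi_{\theta'})\le\delta^2$ (Bakry et al., 2014). With Pinsker's inequality and Lemma 1,
$$|R(\theta,q)-R(\theta',q)|\le R(\theta,p_{\theta'}^\eta)+\mathrm{TV}(\pi_\theta,\pi_{\theta'})\le2\delta .$$
Outside $U_\theta\cup U_{\theta'}$, we have $\nabla w_\theta-\nabla w_{\theta'}=a\nabla H_{\theta-\theta'}$. By (3) and (4),
$$2\delta\le2a\|\Sigma\|_{\rm op}^{1/2}|\theta-\theta'|+e^{-d},\qquad\Sigma=\mathbb E_{\pi_\theta}[\nabla\varphi\,\nabla\varphi^{\top}].$$
Here $\nabla\varphi$ is the $d^n\times d$ Jacobian. For independent $X,X'\sim\pi_\theta$,
$$\|\Sigma\|_{\rm op}^2\le\mathrm{tr}\,\Sigma^2=\mathbb E\,\big|\nabla\varphi(X)^\top\nabla\varphi(X')\big|^2.$$

The $d\times d$ matrix on the right is the mixed derivative of $\zeta(|x|/\sqrt d)\,\zeta(|x'|/\sqrt d)\langle\bar x,\bar x'\rangle^n$. It vanishes unless $|x|,|x'|\ge\sqrt d/2$. In that case each entry has absolute value at most $Cn^2|\langle\bar x,\bar x'\rangle|^{n-2}/d$, and $|\langle\bar x,\bar x'\rangle|\le2|\langle x,\bar x'\rangle|/\sqrt d$.

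The law $\pi_\theta$ is even and $\frac12$-strongly log-concave. So $\mathbb E|\langle X,u\rangle|^j\le(Cj)^{j/2}$ for every unit vector $u$. Taking $j=2n-4$ gives
$$\|\Sigma\|_{\rm op}\le Cn^2(Cn/d)^{(n-2)/2}\le d^{\,3-n/20},$$
where we used $n\le402\,d^{0.9}/\log d$. Finally, $2a\le\sqrt d$. ∎

*Proof of Theorem 1.* Draw $\theta\sim\nu$. Let $\mathcal D$ consist of the trajectory and the estimator's random seed, and let $\nu_{\mathcal D}$ be the posterior. Compare each path law with the stationary Ornstein–Uhlenbeck law. Girsanov's theorem and (3) bound the mutual information:
$$I(\theta;\mathcal D)\le\sup_\theta\Big(\mathrm{KL}(\pi_\theta\|\gamma_d)+\frac T4\mathbb E_{\pi_\theta}|\nabla w_\theta|^2\Big)\le d+Td.$$
Hence $\mathbb E\,\mathrm{KL}(\nu_{\mathcal D}\|\gamma)=I(\theta;\mathcal D)+\mathrm{KL}(\nu\|\gamma)\le3Td$. Talagrand's inequality states that $W_2(\cdot,\gamma)^2\le2\,\mathrm{KL}(\cdot\|\gamma)$ (Talagrand, 1996). Applying it to $\nu_{\mathcal D}$ and to $\nu$ gives
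$$\mathbb E\,W_2(\nu_{\mathcal D},\nu)\le C\sqrt{Td}.$$

Given $\mathcal D$, the kernel $\hat q$ is fixed, and both $\nu$ and $\nu_{\mathcal D}$ are concentrated on $\Theta$. Couple these two laws optimally and apply Lemma 9:
$$\mathbb E R(\theta,\hat q)\ge\inf_q\mathbb E_\nu R(\theta,q)-C\,d^{\,2-n/40}\sqrt{Td}-e^{-d}.$$
Since $T=d^k$ and $n\ge400k\ge400$, the middle term is at most $Cd^{-7}$ in size. By Lemma 8 and the definition of $a$, the first term is at least $c\min\{1,\alpha\psi/M\}-e^{-d}$. The error terms are negligible because $\psi\ge1/d$ and $M\le C\sqrt{\log d}$. The two choices of $M$ give the two claims. ∎

### 5.2 Proof of Theorem 2

It remains to select from the cover of Lemma 5. Constants again depend on $\rho,L$.

*Proof of Theorem 2.* If $k$ is below a large constant, take $\mathcal G$ to be a singleton. Lemma 1 gives error $C\sqrt{\eta d}\le C'\psi$.

Otherwise, apply Lemma 5 with $K=\lfloor k/C_1\rfloor$. For $C_1$ large enough, $\log(2|\mathcal G|)/N\le d^{-4}$ and
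$$\min_{g\in\mathcal G}R(b,p_g^\eta)\le C\psi\log^{3/2}(2+\eta k).\tag{6}$$

Let $P=\pi_b\otimes p_b^\eta$ and $Q_g=\pi_b\otimes p_g^\eta$, so that $R(b,p_g^\eta)=\mathrm{TV}(P,Q_g)$. Let $\delta$ be the largest deviation of an average in (1) from its mean $P(A)-Q_g(A)$. For any $g\in\mathcal G$, one of our classifiers $A$ attains $\mathrm{TV}(Q_{\hat g},Q_g)$, whatever $\pi_b$ is. By the choice of $\hat g$,
$$\mathrm{TV}(Q_{\hat g},Q_g)\le|Q_{\hat g}(A)-P(A)|+|P(A)-Q_g(A)|\le2R(b,p_g^\eta)+2\delta.$$
Hence $R(b,p_{\hat g}^\eta)\le3\min_gR(b,p_g^\eta)+2\delta$.

If the positive pairs were independent, Hoeffding's inequality over the at most $|\mathcal G|^3$ averages would give $\mathbb E\delta\le Cd^{-2}$. To compare with that case, start $X$ at $x$ and apply Lemma 1 to $Z_t=X_t+(1-t)(y-x)$. This gives
$$\mathrm{TV}\big(p_b^1(x,\cdot),p_b^1(y,\cdot)\big)\le C|x-y|.$$
Two solutions driven by the same noise contract at rate $\rho$. So for $t\ge1$,
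$$\mathbb E_{x\sim\pi_b}\mathrm{TV}\big(p_b^t(x,\cdot),\pi_b\big)\le C\sqrt d\,e^{-\rho t}.$$
Our pairs are separated by time at least $d$. By the Markov property, their joint law is within $CN\sqrt d\,e^{-\rho d}\le d^{-2}$ of the product law in total variation. As $\delta\le2$, we get $\mathbb E\delta\le Cd^{-2}\le C\psi$. Together with (6), this proves the theorem. ∎

## 6 Conclusion

We have bounded the cost of learning a diffusion's transition kernel as a function of both lag and dimension. The minimax error is determined up to constants when $T\le d^{1/\eta}$. At mid-range lags, a trajectory of length $\exp(\widetilde\Theta(\sqrt d))$ is necessary for every method and sufficient for a contrastive one.

Some gaps remain. Can the factor $\log^{3/2}(2+\eta k)$ be removed? Is the loss of $\sqrt{\log 2k}$ on $\mathcal F_3(\alpha)$ real? Our estimator searches a very large cover, so can the rate be reached in time polynomial in $T$? Finally, does the saturation persist when the diffusion coefficient is also unknown?

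## A Omitted proofs

### A.1 Proof of Lemma 4 (covering under a fixed law)

Write $\mu=\mathrm{law}(\Phi(\xi))$ as in the definition of admissibility. Let $\Pi$ be the orthogonal projection onto polynomials in $\xi$ of degree less than $K$. The Hermite expansion gives $\|F-\Pi F\|_2\le K^{-1/2}\|\nabla F\|_2$. Put $\lambda=\sqrt{2/(\rho K)}\le1$. For a tensor-valued function $u$, it follows that
$$\|u\|_{L^2(\mu)}\le\|\Pi(u\circ\Phi)\|_2+\lambda\|\nabla u\|_{L^2(\mu)}.$$
Iterating $m$ times, with $\beta=b-g$, gives
$$\|\beta_s\|_{L^2(\mu)}\le\sum_{j<m}\|\Pi((\nabla^j\beta_s)\circ\Phi)\|_2+\lambda^m\|\nabla^m\beta_s\|_{L^2(\mu)}.\tag{7}$$

Parseval's identity for the Hermite expansion of $z\mapsto\nabla b(x+\sqrt{2s}\,z)$ gives
$$\sum_{j\ge0}\frac{(2s)^j}{j!}|\nabla^{j+1}b_s(x)|^2=\mathbb E_{z\sim\gamma_d}|\nabla b(x+\sqrt{2s}\,z)|^2\le L^2d.\tag{8}$$
Since $s=2\lambda^2m$, the last term of (7) is at most
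$$2L\sqrt d\,\lambda\Big(\frac{\lambda^2m}{2s}\Big)^{(m-1)/2}=4L\sqrt d\,\lambda\,2^{-m}\le Cr.$$

The list $\big(\Pi((\nabla^jb_s)\circ\Phi)\big)_{j<m}$ lies in a Euclidean space of dimension at most $m\,d^m(d^4+1)^K\le d^{CK}$. Its norm is at most $d^{CK}$, by (8) and the moment bound on $\mu$. Partition that ball into at most $\exp(d^{C'K})$ cells of diameter $d^{-3}$. Let $\mathcal N(\mu)$ contain one drift from each occupied cell. For $b$ and $g$ in the same cell, the sum in (7) is at most $md^{-3}\le r$. ∎

### A.2 Proof of Lemma 6 (peaks are rare)

We first show that for $j\le4$ and unit vectors $u_1,\dots,u_j$,
$$|\nabla^j\varphi(x)[u_1,\dots,u_j]|\le C\ell^{-j}.\tag{9}$$
By polarization, we may take every $u_i$ equal to one vector $u$. We may also assume $|x|\ge\sqrt d/2$. Put $z(t)=\overline{x+tu}$ and $\kappa(t,t')=\langle z(t),z(t')\rangle$. At $t=t'=0$,
$$|\partial_t^j\,z(t)^{\otimes n}|^2=\partial_t^j\partial_{t'}^j\,\kappa(t,t')^n.$$
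There, derivatives of $\kappa$ of order $i\le8$ are $O(d^{-i/2})$. The first derivatives vanish, because $\kappa$ attains its maximum $1$. So every nonzero term in Faà di Bruno's formula has at most $j$ differentiated factors, and the right side is at most $Cn^jd^{-j}=C\ell^{-2j}$. The radial cutoff has $i$-th derivatives of size $O(d^{-i/2})=O(\ell^{-i})$, so the product rule gives (9).

Now fix $j\le3$. Consider the centered Gaussian process
$$(y,u)\mapsto\ell^j\nabla^jH_\theta(y)[u,\dots,u],\qquad|y-x|\le\ell,\quad|u|\le1.$$
By (9), its variances are at most $C$, and its increments have standard deviation at most $C(|y-y'|/\ell+|u-u'|)$. The Sudakov–Fernique comparison with a linear process on two unit balls of $\mathbb R^d$ bounds the expected supremum of its absolute value by $C\sqrt d$.

For $M\ge M_0$, Gaussian concentration shows that this supremum reaches $M\sqrt d$ with probability at most $e^{-cM^2d}$. The operator norm of a symmetric tensor is attained on the diagonal, so a union bound over $j\le3$ finishes the proof. ∎

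### A.3 Proof of Lemma 7 (a dimension-free cutoff)

If $B$ is empty, take $\chi\equiv1$. Otherwise, following Lasry and Lions (1986), set
$$V_0(y)=\min\{\mathrm{dist}(y,B)^2,\ell^2\},\qquad V(x)=\sup_y\{V_0(y)-2|x-y|^2\}.$$
Then $V$ is even and $0\le V\le\ell^2$. It vanishes on $B$ and equals $\ell^2$ wherever $\mathrm{dist}(x,B)\ge\ell$.

The function $V(x)+2|x|^2$ is a supremum of affine functions, so it is convex. The function $V_0(y)-|y|^2$ is an infimum of concave functions, so it is concave. Hence
$$V(x)-2|x|^2=\sup_y\big\{(V_0(y)-|y|^2)-|y-2x|^2\big\}$$
is a partial supremum of a jointly concave function, and is concave. It follows that $\nabla V$ exists and is $4$-Lipschitz. Since $V\ge0$, we also have $|\nabla V|^2\le8V\le8\ell^2$.

Convolve $V$ with a smooth radial mollifier supported in the ball of radius $\ell/12$. The result $\widetilde V$ obeys the same derivative bounds, and $|\widetilde V-V|\le\ell^2/4$. Take $\chi=\vartheta(\widetilde V/\ell^2)$, where $\vartheta:\mathbb R\to[0,1]$ is a fixed smooth function equal to $0$ below $1/3$ and to $1$ above $2/3$. ∎
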